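# Exploring Diverse Generation Paths Without Loss via Inference-time Discrepancy Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering the concurrent runs of a language model apart can diversify a batch, but it alters the distribution of each run and guarantees nothing about the outputs. We give a sampler that advances $N$ runs together, never discards or revises a token, and leaves every run with exactly the model's distribution. It is guided by a *forecast*: a vector martingale of norm at most one, evaluated at each candidate next token. Any layer's activations yield a forecast after centering, scaling and truncation. In every fixed direction, the batch average of the forecast has root-mean-square error $O(\sqrt{\log N}/N)$, uniformly in the dimension, the vocabulary and the response length. This is optimal up to the logarithm. If an unknown linear probe of the forecast separates the wrong responses from the model's mean by a fixed margin, all runs fail with probability $e^{-\Omega(N^2)}$. For an arbitrary verifier and any fixed $\varepsilon>0$, the batch can be made to fail no more often than $(1-\varepsilon)N$ independent samples. In contrast, on suitable models with long responses, samplers that ignore the forecast or couple the runs one token at a time have error $\Omega(N^{-1/2})$ and failure probability $e^{-O(N)}$. The key idea is to match runs by their own step counts instead of by token position.

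## 1 Introduction

Best-of-$N$ selection, majority voting and test generation all need a batch that represents the different things a language model (LM) can produce. Independent sampling does this inefficiently. The number of runs that follow a given line of reasoning fluctuates by order $\sqrt N$, so some lines are repeated while others are missed.

Zhu et al. (2026) address this with STARS, which reads the activations of all concurrent runs at every token and perturbs them to span a large volume. Their experiments indicate that such coordination helps. Their guarantees, however, concern the auxiliary optimization problem and say nothing about the generated text. The steered runs also cease to follow the model. Arithmetic sampling (Vilnis et al., 2023) and QuasiMoTTo (Li et al., 2026) keep each run exact, but they see only token probabilities and cannot distinguish a new idea from a paraphrase. This leaves a basic question: *can activation-guided coordination provably spread a batch while leaving the distribution of each run unchanged?*

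The difficulty is timing. When one run reaches an important decision, the others may all be writing filler. It must therefore react to decisions made at earlier positions. Those decisions may themselves have been reactions to its own past, and this feedback biases the run.

We remove the feedback by splitting each token into small steps and letting the $k$-th step of a run interact only with the $k$-th steps of the other runs. These steps occur at unrelated token positions. Nevertheless, both their directions and their order of arrival are determined by the steps numbered below $k$. Each step number thus defines an online vector balancing problem with non-adaptive input.

**Contributions.** Our results are as follows.

- In Section 3, we state guarantees for every autoregressive model with a bounded martingale forecast. Each run is exact, the summed forecast has Gaussian tails at scale $\sqrt{\log N}$, and the runs satisfy a near-independence inequality for all nonnegative functions. We derive bounds on pass@$N$, on reward estimates and on the spread of the final activations.
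- In Section 4, we construct the sampler. It works with the $N$ given runs and generates no additional ones.
- In Section 5, we prove that the error rate is optimal up to $\sqrt{\log N}$. We also prove that beating the rate of independent sampling uniformly in the response length requires both reading the forecast and coordinating across token positions.

**Notations.** We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $\log$ for the natural logarithm, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between statements.

## 2 Related Works

**Diversity of LM Generation.** Stochastic beam search (Kool et al., 2019) samples responses without replacement. Arithmetic sampling and QuasiMoTTo decode correlated uniform variables and preserve each marginal. Li et al. (2026) note that every marginal-preserving sampler has pass@$N$ at most $N$ times pass@1. Jia et al. (2026) couple the initial noises of diffusion models, and Array-RQMC (L'Ecuyer et al., 2008) couples Markov chains one transition at a time. To our knowledge, no earlier exact token-by-token sampler improves on the $N^{-1/2}$ rate uniformly in the response length and the feature dimension.

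**Vector Balancing.** The Gram–Schmidt walk (Bansal et al., 2019) makes the theorem of Banaszczyk (1998) constructive. Harshaw et al. (2024) use it to trade balance against near independence, a trade-off that we adopt. Kernel thinning (Dwivedi and Mackey, 2024) and the method of Bansal and Jiang (2025) obtain rates near $1/N$ by selecting from about $N^2$ completed samples.

Online balancing was developed by Alweiss et al. (2021), Liu et al. (2022), Kulkarni et al. (2024) and Aden-Ali (2026). We borrow the use of a stationary Gaussian from Liu et al., and our Metropolis step is a lazier version of Aden-Ali's. Those results require input vectors that do not depend on earlier signs (see Altschuler and Tikhomirov, 2026, Remark 2.8). Autoregressive generation violates this requirement at every token. Our re-indexing, which is inspired by the time change of Dubins and Schwarz (1965), restores it.

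## 3 Lossless Steering Framework for Concurrent Generation

### 3.1 Forecasts and Concurrent Samplers

Fix a prompt, a finite vocabulary $\mathcal V$ and a length $T$, with shorter responses padded. The next-token probabilities $p(a\mid x)$ define a law $p$ on responses. They may include any temperature or truncation rule. We consider only prefixes of positive probability.

A **forecast** assigns a vector $z(x)\in\mathbb R^d$ to every prefix so that
$$
z(\varnothing)=0,\qquad \|z(x)\|\le1,\qquad z(x)=\sum_a p(a\mid x)\,z(xa).
$$
One example is the conditional expectation of a centered, normalized embedding of the final response.

Any activation $h$ also gives a forecast. Fix a scale $\Lambda>0$ and set
$$
z(xa)=z(x)+\frac1\Lambda\Big(h(xa)-\sum_b p(b\mid x)h(xb)\Big),
$$
unless this leaves the unit ball for some $a$. In that case set $z(xa)=z(x)$ for all $a$. Suppose that the expected reward given $x$ is $\langle\theta,h(x)\rangle$, as with an accurate linear value head. Then the centered reward equals $\Lambda\langle\theta,z(y)\rangle$ on every response $y$ where the exception does not occur. The sampler does not need to know $\theta$.

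A **concurrent sampler** holds $N$ prefixes $x_1,\dots,x_N$. In each of $T$ rounds it is shown $p(a\mid x_i)$ and $z(x_ia)$ for all $i$ and $a$, and it appends one token to every prefix. It cannot look further ahead, copy a run or withdraw a token. We denote its responses by $Y_1,\dots,Y_N$.

### 3.2 Guarantees

**Theorem 1 (Lossless steering).** *Let $z$ be a forecast for $p$, let $0<\varepsilon\le1/2$, and put $M=\max\{N,\,T\lceil\log_2|\mathcal V|\rceil\}$. Algorithm 2 is a concurrent sampler with the following properties.*

*(i) Exactness. Every $Y_i$ has law $p$.*

*(ii) Balance. Fix a position $t$, and let $S$ be the sum of the forecasts of the $N$ prefixes of length $t$. For every unit vector $\theta$ and every $0<s\le N$,*
$$
\mathbb P\big(\langle\theta,S\rangle\ge s\big)\le3\exp\Big(-\frac{c\,\varepsilon s^2}{\log(eN/s)}\Big),
\qquad
\mathbb E\langle\theta,S\rangle^2\le\frac{C\log(eN)}{\varepsilon}.
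$$

*(iii) Near independence. For all nonnegative functions $f_1,\dots,f_N$ on responses,*
$$
\mathbb E\prod_{i=1}^N f_i(Y_i)^{1-\varepsilon}\le\prod_{i=1}^N(\mathbb E_pf_i)^{1-\varepsilon}.
$$

*(iv) Cost. Each run uses $O(|\mathcal V|d)$ arithmetic operations per token, plus an expected total of at most $96M$ steps costing $O(d)$ each. The runs share an expected $O(M\log(eN))$ vectors in $\mathbb R^{d+1}$.*

From now on, $S=\sum_i z(Y_i)$, and the corollaries below refer to Algorithm 2.

**Corollary 1 (Pass@$N$).** *If a verifier accepts a sample from $p$ with probability $\pi$, then*
$$
\mathbb P(\text{all runs are rejected})\le(1-\pi)^{(1-\varepsilon)N}.
$$
*Suppose also that, for some unit $\theta$ and $\gamma\in(0,1]$, the rejected responses with $\langle\theta,z(y)\rangle>-\gamma$ have total probability at most $\rho$. Then*
$$
\mathbb P(\text{all runs are rejected})\le3\exp\Big(-\frac{c\,\varepsilon\gamma^2N^2}{\log(e/\gamma)}\Big)+\Big(\frac{4e\rho}{\gamma}\Big)^{\gamma N/8}.
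$$

When $\rho=0$, we say that the verifier has **margin** $\gamma$. In this case, for fixed $\gamma$ and $\varepsilon$, the failure probability is $e^{-\Omega(N^2)}$. The next result needs no assumption linking the reward to the forecast.

**Corollary 2 (Arbitrary rewards).** *For every real function $R$ on responses,*
$$
\operatorname{Var}\Big(\frac1N\sum_iR(Y_i)\Big)^{1/2}\le\inf_{\theta\in\mathbb R^d}\left\{\frac{C\|\theta\|}{N}\sqrt{\frac{\log(eN)}{\varepsilon}}+\sqrt{\frac{\operatorname{Var}_p(R-\langle\theta,z\rangle)}{(1-\varepsilon)N}}\right\}.
$$

Thus only the part of the reward that the probe misses is subject to the $N^{-1/2}$ rate. A forecast of second moments also controls the Gram geometry of the batch.

**Corollary 3 (Spread of activations).** *Let $h(y)\in\mathbb R^r$ have a nonsingular second moment $\Sigma=\mathbb E_p[hh^\top]$, with $h^\top\Sigma^{-1}h\le\kappa$ on all responses. Use the forecast*
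$$
z(x)=\kappa^{-1}\big(\mathbb E_p[\Sigma^{-1/2}hh^\top\Sigma^{-1/2}\mid x]-I\big)
$$
*with the Frobenius norm. With probability at least $1-e^{-r}$, the matrix $H=[h(Y_1),\dots,h(Y_N)]$ satisfies*
$$
(1-\eta)\Sigma\preceq\frac{HH^\top}{N}\preceq(1+\eta)\Sigma,\qquad \eta=\frac{C\kappa}{N}\sqrt{\frac{r\log(eN)}{\varepsilon}}.
$$

## 4 Metropolis Steering by Step Count

**Splitting tokens into steps.** Encode each token by $\ell=\lceil\log_2|\mathcal V|\rceil$ bits. For a bit string $u$, let $z(u)=\mathbb E_p[z(Y)\mid u]$. If $u$ ends inside the current token, this is an average of vectors shown to the sampler. A bit is *forced* if its conditional probability is 0 or 1.

A *state* is either a complete response or a pair $\omega=(u,\lambda)$ in which the next bit is not forced and $0<\lambda<1$. Here $\lambda$ is the current probability that this bit equals 1. Define
$$
p_\omega=(1-\lambda)p(\cdot\mid u0)+\lambda p(\cdot\mid u1),\qquad z(\omega)=\mathbb E_{p_\omega}z(Y).
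$$
For a complete response, $p_\omega$ is a point mass. With $\delta=M^{-1/2}$ and the convention $\delta/0=\infty$, put
$$
r(\omega)=\min\Big\{\lambda,\,1-\lambda,\,\frac{\delta}{\|z(u1)-z(u0)\|}\Big\},\qquad w(\omega)=r(\omega)\big(z(u1)-z(u0)\big).
$$
For $\xi\in\{-1,0,1\}$, the state $\omega^\xi$ is obtained by replacing $\lambda$ with $\lambda+\xi r(\omega)$. If this reaches 0 or 1, we append that bit and any forced bits that follow, and reset $\lambda$ to the model's probability for the next bit. Hence
$$
p_\omega=\tfrac12(p_{\omega^+}+p_{\omega^-}),\qquad z(\omega^\xi)=z(\omega)+\xi w(\omega),\qquad\|w(\omega)\|\le\delta. \tag{1}
$$

**Measuring progress.** Let $n(\omega)\le M$ count the non-forced bits already appended, and define
$$
\Phi(\omega)=\|z(\omega)\|^2+\delta^2n(\omega)\in[0,2].
$$
Let $n_\pm=n(\omega^\pm)-n(\omega)\in\{0,1\}$. Then
$$
\Phi(\omega^\xi)-\Phi(\omega)=\xi\,o(\omega)+\xi^2e(\omega), \tag{2}
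$$
where
$$
o=2\langle z,w\rangle+\tfrac{\delta^2}{2}(n_+-n_-),\qquad e=\|w\|^2+\tfrac{\delta^2}{2}(n_++n_-).
$$
We have $|o|\le5\delta/2$. We also have $e\ge\delta^2/2$, because either $\|w\|=\delta$ or one of the two moves settles the bit. The steering vector is
$$
v(\omega)=\frac{(w(\omega),\,o(\omega))}{3\delta}\in\mathbb R^{d+1},\qquad\|v(\omega)\|\le1.
$$
Its first $d$ coordinates balance the forecasts. Its last coordinate balances progress, which makes it very unlikely that many runs need an unusually large number of steps.

**The Metropolis step.** Let $\Gamma=\mathcal N(0,\varepsilon^{-1}I_{d+1})$.

> **Algorithm 1** $\mathrm{Step}(g,v)$
>
> 1. Compute $P_\pm=\frac1{16}\min\{1,\exp(\mp\varepsilon\langle g,v\rangle-\varepsilon\|v\|^2/2)\}$.
> 2. Draw $\xi=\pm1$ with probability $P_\pm$, and set $\xi=0$ otherwise.
> 3. **Return** $\xi$ and $g'=g+\xi v$.

**Proposition 1 (Properties of one step).** *Let $\|v\|\le1$ and $g\sim\Gamma$.*

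*(a) The triples $(g,\xi,g')$ and $(g',-\xi,g)$ have the same law. In particular, $g'\sim\Gamma$ and $\mathbb E\xi=0$. Moreover, $1/24\le\mathbb P(\xi\ne0\mid g)\le1/8$ for every $g$.*

*(b) For $|\eta|\le1$, the operator $Kh(g)=\mathbb E[(1+\eta\xi)^{1-\varepsilon}h(g')\mid g]$ has norm at most one on $L^2(\Gamma)$.*

**The sampler.** The runs communicate through vectors $g_1,g_2,\dots$, which we call *registers*.

> **Algorithm 2** Lossless concurrent steering
>
> 1. Set $k_i=0$ and $u_i=\varnothing$ for all $i$. Draw each register independently from $\Gamma$ when it is first needed.
> 2. **For** $t=1,\dots,T$, query the model on the current prefixes. Then, **for** $i=1,\dots,N$, repeat the following $\ell$ times:
>    - Set $\lambda$ to the model's probability that the bit after $u_i$ is 1.
>    - **While** $0<\lambda<1$: increase $k_i$ by one, set $(\xi,g_{k_i})\leftarrow\mathrm{Step}(g_{k_i},v(u_i,\lambda))$, and set $\lambda\leftarrow\lambda+\xi r(u_i,\lambda)$.
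>    - Append the bit $\lambda$ to $u_i$.
> 3. **Return** the $N$ responses.

We analyze the algorithm in a different order from the one in which it runs. Draw in advance the initial registers and an independent uniform variable $U_{i,k}$ for step $k$ of run $i$. Let $t(\omega)$ be the position of the token containing the pending bit of $\omega$.

The **layered process** starts all runs in the state $\omega_{i,0}$ with $p_{\omega_{i,0}}=p$. In layer $k$, every unfinished run visits register $k$ once, in increasing order of $(t(\omega_{i,k-1}),i)$. It draws $\xi_{i,k}$ and moves to $\omega_{i,k}$. Finished runs stay where they are. Let $\mathcal F_k$ be generated by the random variables of the first $k$ layers.

**Proposition 2 (Reordering).** *Given $\mathcal F_{k-1}$, register $k$ has law $\Gamma$ before and after each visit in the layered process. Each run takes at most $96M$ steps in expectation. With the same random variables, Algorithm 2 almost surely takes the same steps and returns the same responses.*

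## 5 Lower Bounds

We compare Algorithm 2 with two classes of samplers. Both may know the entire token distribution in advance.

A sampler is **blind** if the joint law of its responses does not depend on $z$. Arithmetic sampling, QuasiMoTTo and stochastic beam search are blind.

A sampler is **token-synchronous** if each run's next token has law $p(\cdot\mid x_i)$ conditionally on all $N$ current prefixes. Such a sampler may use $z$ freely. This class includes Array-RQMC and every scheme that draws a fresh coupling of the next-token distributions in each round.

**Theorem 2 (Separation).** *For each $N\ge2$, there are models $p_1,p_2$ with binary vocabulary such that every blind or token-synchronous sampler satisfies the following.*

*(a) The model $p_1$ has length $T\le2N^2$, and $\mathbb E\|S\|^2\ge N/2$ for some forecast in $\mathbb R^2$.*

*(b) The model $p_2$ has length $T\le N^{C\log N}$. For some scalar forecast and some verifier with margin $1$ and $\pi\ge1/2$, all runs are rejected with probability at least $10^{-N}$.*

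On these instances, Algorithm 2 with $\varepsilon=1/2$ gives $O(\log N)$ and $e^{-\Omega(N^2)}$, respectively. The remaining bounds apply even to samplers that change the distribution of the runs.

**Proposition 3 (Optimality).**

*(a) For each $N$, there are a one-token model and a forecast such that every joint law of $N$ responses has $\mathbb E\langle\theta,S\rangle^2\ge1/4$ for some unit $\theta$. For each $0<s\le\sqrt{N/8}$, some unit $\theta$ also satisfies $\mathbb P(\langle\theta,S\rangle\ge s)\ge ce^{-Cs^2}$.*

*(b) Let $\gamma=2^{-m}$ for an integer $m\ge1$. For every concurrent sampler, there are a model, a forecast and a verifier with margin $\gamma$ for which pass@$N$ is at most $N\gamma$.*

By (a), the tail in Theorem 1 is optimal up to its logarithm in the stated range of $s$. By (b) and Corollary 1, giving up exactness saves at most a constant factor in the worst-case number of runs needed for pass@$N$ to reach $1/2$.

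## 6 Conclusion

Concurrent runs can balance a bounded martingale forecast at nearly the rate $1/N$ while each remains an exact sample from the model. The gain over independent sampling depends on how well a linear probe of the forecast describes the verifier. The near-independence guarantee holds for every verifier.

Our results concern rates in exact arithmetic. The constants are large and unoptimized, evaluating $z$ on all candidate tokens can be expensive, and we report no experiments. We do not know whether the factor $\log N$ in the variance is necessary.

## A Proofs of Main Results

**Proof of Proposition 1.** (a) Write $\Gamma(g)$ for the Gaussian density. Then
$$
\Gamma(g)P_+(g)=\tfrac1{16}\min\{\Gamma(g),\Gamma(g+v)\}=\Gamma(g+v)P_-(g+v),
$$
which gives the identity in law. Each of $P_\pm$ is at most $1/16$. At least one of them is at least $e^{-\varepsilon/2}/16\ge1/24$.

(b) Put $\alpha=1-\varepsilon$. For $\xi\in\{-1,0,1\}$, write $(1+\eta\xi)^\alpha=1-\mu\xi^2+\nu\xi$, where
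$$
1-\mu=\frac{(1+\eta)^\alpha+(1-\eta)^\alpha}{2},\qquad \nu=\frac{(1+\eta)^\alpha-(1-\eta)^\alpha}{2}.
$$
In the binomial series for $(1+\eta)^\alpha$, the odd coefficients are positive and the nonconstant even coefficients are negative. Therefore $\mu\ge\alpha\varepsilon\eta^2/2$ and $|\nu|\le2^{\alpha-1}|\eta|$. Also $|\nu|\le1-\mu\le1$. Consequently,
$$
\nu^2\le1-\mu,\qquad \varepsilon\nu^2/4\le\mu. \tag{3}
$$

A prime will denote evaluation at $g'$. Decompose $K=K_0+\nu A$, where
$$
K_0h=\mathbb E[(1-\mu\xi^2)h'\mid g],\qquad Ah=\mathbb E[\xi h'\mid g].
$$
By (a), $K_0$ is symmetric and $A$ is antisymmetric. For $h\in L^2(\Gamma)$, let $Q=\mathbb E[\xi^2h^2]$ and $D=\mathbb E(h'-h)^2$. Part (a) gives $\mathbb E[\xi^2hh']=Q-D/2$, so
$$
\|h\|^2-\langle h,K_0h\rangle=\mu Q+(1-\mu)D/2. \tag{4}
$$
Since $D\le4Q$ and $Q\le\|h\|^2/8$, this also shows that $K_0$ is positive semidefinite.

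We next bound $Ah$. Let $b=\mathbb E[\xi\mid g]=P_+-P_-$. This is a $1/8$-Lipschitz function of $\varepsilon\langle g,v\rangle$, so $|b'-b|\le\varepsilon\xi^2/8$. Using (a) and Cauchy–Schwarz,
$$
\begin{aligned}
\|bh\|^2=\mathbb E[\xi bh^2]
&=\tfrac12\mathbb E\big[\xi(bh^2-b'h'^2)\big]\\
&=\tfrac12\mathbb E\big[\xi(h-h')(bh+b'h')\big]+\tfrac12\mathbb E\big[\xi(b-b')hh'\big]\\
&\le\sqrt{D/8}\,\|bh\|+\varepsilon Q/16.
\end{aligned}
$$
The first term on the last line is at most $D/16+\|bh\|^2/2$. Hence $\|bh\|^2\le D/8+\varepsilon Q/8$.

Now $Ah=\mathbb E[\xi(h'-h)\mid g]+bh$, and the first summand has squared norm at most $D/8$. Thus $\|Ah\|^2\le D/2+\varepsilon Q/4$. Together with (3) and (4), this gives
$$
\nu^2\|Ah\|^2\le\|h\|^2-\langle h,K_0h\rangle.
$$
For any $f,h\in L^2(\Gamma)$, it follows that
$$
\begin{aligned}
\langle h+f,K(h-f)\rangle
&=\langle h,K_0h\rangle-\langle f,K_0f\rangle+2\nu\langle f,Ah\rangle\\
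&\le\langle h,K_0h\rangle+\|f\|^2+\nu^2\|Ah\|^2\le\|h\|^2+\|f\|^2.
\end{aligned}
$$
Any two unit vectors can be written as $h+f$ and $h-f$, and then $\|h\|^2+\|f\|^2=1$. This proves $\|K\|\le1$. ∎

**Proof of Proposition 2.** The set of runs visiting register $k$, their order and their steering vectors are all $\mathcal F_{k-1}$-measurable. The initial register and the variables $U_{i,k}$ are independent of $\mathcal F_{k-1}$. Applying Proposition 1(a) successively shows that the register has conditional law $\Gamma$ before and after every visit. In particular, for an unfinished run,
$$
\mathbb E[\xi_{i,k}\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\xi_{i,k}^2\mid\mathcal F_{k-1}]\ge1/24. \tag{5}
$$
By (2), each of its steps increases $\Phi$ by at least $\delta^2/48$ in conditional expectation. Since $0\le\Phi\le2$, the expected number of remaining steps is at most $96M$, conditionally on any $\mathcal F_k$. The layered process therefore terminates almost surely.

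Label the step of run $i$ in layer $k$ by $(t(\omega_{i,k-1}),i,k)$, and sort the finitely many labels lexicographically. This preserves the order of the steps of each run, because its token position never decreases. It also preserves the order of the visits to each register, by the definition of the layered process.

The outcome of a step depends only on its uniform variable, the state of its run and the content of its register. Executing the steps in sorted order therefore leaves every outcome unchanged. Algorithm 2 always steps the unfinished run with the smallest $(t(\omega),i)$. By induction, it executes exactly this sorted list. ∎

**Proof of Theorem 1.** Algorithm 2 uses only the information available to a concurrent sampler. Indeed, $v(\omega)$ depends on the current token's probabilities and forecasts, and on whether each move would settle the pending bit. By Proposition 2, we may analyze the layered process.

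*Exactness.* For every response $y$, equations (1) and (5) show that $p_{\omega_{i,k}}(y)$ is a bounded martingale in $k$. It starts at $p(y)$ and ends at $\mathbf 1\{Y_i=y\}$. This proves (i).

*Near independence.* Put $F_i(\omega)=\mathbb E_{p_\omega}f_i\ge0$. By (1),
$$
F_i(\omega_{i,k})=F_i(\omega_{i,k-1})(1+\eta_{i,k}\xi_{i,k})
$$
for an $\mathcal F_{k-1}$-measurable coefficient with $|\eta_{i,k}|\le1$. We take this coefficient to be zero when $F_i(\omega_{i,k-1})=0$. Given $\mathcal F_{k-1}$, let $K_1,\dots,K_m$ be the operators of Proposition 1(b) for the successive visits in layer $k$. The Markov property gives
$$
\mathbb E\Big[\prod_i(1+\eta_{i,k}\xi_{i,k})^{1-\varepsilon}\,\Big|\,\mathcal F_{k-1}\Big]=\langle1,K_1\cdots K_m1\rangle\le1.
$$
Thus $\prod_iF_i(\omega_{i,k})^{1-\varepsilon}$ is a bounded supermartingale. Letting $k\to\infty$ proves (iii).

*Balance.* It suffices to treat $t=T$. For smaller $t$, the same argument applies to the truncated model with the same value of $M$.

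Let $\Delta_k=\sum_i\xi_{i,k}v(\omega_{i,k-1})$, summed over the runs visiting layer $k$. This is the final content of register $k$ minus its initial content. Both have conditional law $\Gamma$, so Cauchy–Schwarz gives
$$
\mathbb E\big[e^{\langle q,\Delta_k\rangle}\mid\mathcal F_{k-1}\big]\le e^{2\|q\|^2/\varepsilon}.
$$
Put $W=576M$ and $c_1=1/(72\cdot576)$. For any fixed block of $JW$ consecutive layers, any unit $q\in\mathbb R^{d+1}$ and any $x>0$, the Chernoff method yields
$$
\mathbb P\Big(3\delta\sum_k\langle q,\Delta_k\rangle\ge x\Big)\le\exp(-c_1\varepsilon x^2/J). \tag{6}
$$

We now show that the number of unfinished runs halves every $W$ layers with very high probability. Let $N_j$ be this number after $jW$ layers. Put $m_j=N2^{-j}$ and
$$
E_j=\{N_j\le m_j,\ N_{j+1}>m_j/2\}.
$$
On $E_j$, the layers $jW+1,\dots,(j+1)W$ contain at least $\lceil288Mm_j\rceil$ visits.

Given all earlier visits and the current register, each visit has $\xi\ne0$ with probability at least $1/24$. The indicators of these events therefore dominate independent Bernoulli variables, which we extend independently if the visits run out. By Chernoff's inequality, the probability that $E_j$ occurs with fewer than $6Mm_j$ nonzero signs in this block is at most
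$$
\exp(-288Mm_j/192)\le\exp(-m_j^2),
$$
where we used $M\ge N\ge m_j$.

Suppose instead that $E_j$ occurs with at least $6Mm_j$ nonzero signs. The terms $\xi^2e$ in (2) then sum to at least $3m_j$ over the block. The total increase of $\Phi$ is at most $2N_j\le2m_j$. Hence the terms $\xi o$ sum to at most $-m_j$. Their sum is the last coordinate of $3\delta\sum_k\Delta_k$, so (6) gives
$$
\mathbb P(E_j)\le2\exp(-c_1\varepsilon m_j^2). \tag{7}
$$

Take $J=\lceil\log_2(4N/s)\rceil$. Then $m_J\le s/4<m_j$ for $j<J$. If none of $E_0,\dots,E_{J-1}$ occurs, at most $s/4$ runs are unfinished after $JW$ layers. Completing them changes the summed forecast by at most $s/2$ in norm. After those $JW$ layers, the summed forecast consists of the first $d$ coordinates of $3\delta\sum_{k\le JW}\Delta_k$. Equations (6) and (7) now give
$$
\mathbb P(\langle\theta,S\rangle\ge s)\le e^{-4x}+2Je^{-Jx},\qquad x=\frac{c_1\varepsilon s^2}{16J}.
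$$
For $x\ge1$, the right side is at most $3e^{-x}$. For $x<1$, the bound $3e^{-x}$ is trivial. Since $J\le3\log(eN/s)$, this proves the tail estimate. Applying it to $\pm\theta$ and integrating over $1\le s\le N$ gives the second-moment estimate.

*Cost.* The conditional probabilities and means on the binary tree of one token take $O(|\mathcal V|d)$ operations. Proposition 2 bounds the number of steps. By its proof and Markov's inequality, an unfinished run survives another $192M$ layers with conditional probability at most $1/2$. More than $192Mj$ registers are therefore needed with probability at most $N2^{-j}$. Summing over $j$ proves (iv). ∎

**Proof of Corollary 1.** For the first claim, let each $f_i$ in (iii) be the indicator of rejection.

For the second, let $X$ count the runs that are rejected and have $\langle\theta,z(Y_i)\rangle>-\gamma$. If all runs are rejected and $X<\gamma N/4$, then
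$$
\langle\theta,S\rangle\le-\gamma(N-X)+X\le-\gamma N/2.
$$
Part (ii) bounds the probability of this event by the first term in the claim.

If $\rho=0$, then $X=0$ almost surely. If $4e\rho\ge\gamma$, the claim is trivial. Otherwise, (iii) gives $\mathbb Ee^{(1-\varepsilon)\lambda X}\le\exp((1-\varepsilon)N\rho e^\lambda)$ for $\lambda>0$. Taking $e^\lambda=\gamma/(4\rho)$ yields
$$
\mathbb P(X\ge\gamma N/4)\le(4e\rho/\gamma)^{(1-\varepsilon)\gamma N/4}\le(4e\rho/\gamma)^{\gamma N/8}.\qquad∎
$$

**Proof of Corollary 2.** Let $f=R-\mathbb E_pR-\langle\theta,z\rangle$, which has mean zero. By (iii),
$$
\mathbb Ee^{\lambda\sum_if(Y_i)}\le\big(\mathbb E_pe^{\lambda f/(1-\varepsilon)}\big)^{(1-\varepsilon)N}.
$$
By (i), the two sides agree to first order at $\lambda=0$. Comparing second derivatives gives $\operatorname{Var}(\sum_if(Y_i))\le N\operatorname{Var}_p(f)/(1-\varepsilon)$. Combine this with (ii) and the triangle inequality in $L^2$. ∎

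**Proof of Corollary 3.** Put $\varphi=\Sigma^{-1/2}h$. Then $\kappa\ge\mathbb E_p\|\varphi\|^2=r$ and
$$
\|\varphi\varphi^\top-I\|_F^2=\|\varphi\|^4-2\|\varphi\|^2+r\le\kappa^2.
$$
Thus $z$ is a forecast, and $\Sigma^{-1/2}HH^\top\Sigma^{-1/2}/N=I+\kappa S/N$. The operator norm of $S$ is at most $2\max_q|q^\top Sq|$ over a $1/4$-net of the unit sphere with at most $9^r$ points. Apply (ii) to the directions $\pm qq^\top$ and take a union bound. ∎

**Proof of Theorem 2.** Fix an integer $L$, and call each bit string $u$ of length less than $L$ a *node*. Give it the position $t(u)$ whose binary expansion is $1u$. A response whose free choices so far form $u$ emits a fair bit at position $t(u)$. It emits 0 at all positions where it makes no free choice. Children have later positions than their parents, so each response makes exactly $L$ free choices within length $T=2^L-1$. Distinct nodes have distinct positions.

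At each node, designate one choice as *up* and the other as *down*. Let $m_u$ runs pass through $u$. For an occupied node, let $f_u$ be the fraction that go up, and put $D_u=m_u(2f_u-1)$. For an unoccupied node, put $D_u=0$. We process the nodes in order of position and arrange that
$$
\mathbb E[f_u\mid\text{the past}]=1/2\quad\text{at every occupied node}. \tag{8}
$$
For a token-synchronous sampler, this holds for any fixed designation. For a blind sampler, choose the designations independently at random, condition on all responses, and reveal the designations in order. In that case, the bounds below hold on average and hence for some designation.

(a) Take $L=\lceil2\log_2N\rceil$. Following the perpendicular strategy of Spencer (1977), let the forecast change at $u$ by $\pm w_u\in\mathbb R^2$, where $w_u$ has length $L^{-1/2}$ and is orthogonal to the current forecast. After $j$ free choices, the squared norm is $j/L\le1$. Since $S=\sum_uD_uw_u$, equation (8) gives
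$$
\mathbb E\|S\|^2=L^{-1}\sum_u\mathbb ED_u^2.
$$
The binary entropy in bits satisfies $H_2(f)\ge1-|2f-1|$. As $D_u$ is an integer,
$$
D_u^2\ge|D_u|\ge m_u-m_uH_2(f_u).
$$
We have $\sum_um_u=NL$. The sum $\sum_um_uH_2(f_u)$ telescopes down the tree and is at most $N\log_2N$. Therefore $\mathbb E\|S\|^2\ge N(1-\log_2N/L)\ge N/2$.

(b) Take $k=\lceil8\log N\rceil$, $L=5k^2$ and $\lambda=1/k$. Along each response, let $B$ be the walk that starts at zero, moves by $\pm1$ on up and down choices, and freezes when $|B|=k$. Set $z=B/k$, and reject exactly when the final value is $-1$. The verifier has margin 1, and $\pi\ge1/2$ by symmetry.

At any stage, let $B_i$ be the walk of run $i$ and let $\tau_i$ count its moves. Let $m_i$ count the runs that share its current string of free choices. Define
$$
X_i=\frac{e^{-\lambda B_i}(N/m_i)^{4\lambda}}{(\cosh\lambda)^{\tau_i}},\qquad F=\prod_{i=1}^N(X_i-e^{-1/2})_+.
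$$
We claim that $F$ is a submartingale. At a node where the walk is frozen, each $X_i$ can only increase.

At any other occupied node, the runs present share a value $X$. Write $f=f_u$ and
$$
\psi(f)=\frac{fe^{-\lambda}+(1-f)e^\lambda}{\cosh\lambda}.
$$
A run going down multiplies $X$ by at least $e^\lambda/\cosh\lambda\ge\psi(f)$. A run going up multiplies it by $e^{-\lambda}f^{-4\lambda}/\cosh\lambda$. This is also at least $\psi(f)$, because $\lambda\le1/2$ gives
$$
f^{-4\lambda}\ge1+4\lambda(1-f)\ge1+(e^{2\lambda}-1)(1-f).
$$
By (8), $\psi(f)$ has conditional mean one. The function $x\mapsto(Xx-e^{-1/2})_+^{m_u}$ is convex, so Jensen's inequality proves the claim.

Initially, $F=(1-e^{-1/2})^N$. Throughout the process, $(N/m_i)^{4\lambda}\le e^{1/2}$. At the end there are three cases:

- If $B_i=k$, then $X_i\le e^{-1/2}$.
- If $|B_i|<k$, then $\tau_i=L$. Since $\log\cosh\lambda\ge2\lambda^2/5$, we again have $X_i\le e^{3/2-2}=e^{-1/2}$.
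- If $B_i=-k$, then $X_i\le e^{3/2}$.

Thus the final value of $F$ vanishes unless all runs are rejected, and
$$
\mathbb P(\text{all runs are rejected})\ge\Big(\frac{1-e^{-1/2}}{e^{3/2}-e^{-1/2}}\Big)^N\ge10^{-N}.\qquad∎
$$

**Proof of Proposition 3.** (a) Let the token be uniform on $2N$ symbols, and put $z(a)=e_a-\mathbf 1/(2N)$, where $e_a$ is a coordinate vector. Every coordinate of $S$ is a half-integer, and at least $N$ coordinates equal $-1/2$.

Choose $\theta$ uniformly from $\{\pm(2N)^{-1/2}\}^{2N}$, independently of $S$. Then $\mathbb E\langle\theta,S\rangle^2\ge1/4$. Given $S$, the variable $\langle\theta,S\rangle$ is a sum of $N$ independent signs divided by $\sqrt{8N}$, plus an independent symmetric variable. The standard binomial estimate states that a sum of $N$ independent signs is at least $x$ with probability at least $ce^{-Cx^2/N}$, for $0\le x\le N$. Taking $x=s\sqrt{8N}$ proves the tail bound on average over $\theta$. Each bound therefore holds for some fixed $\theta$.

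(b) Let the model emit $m$ independent fair signs, and let the verifier accept only a string $\sigma\in\{\pm1\}^m$. Put $c_t=2^{(t-1-m)/2}$. For a prefix $x$ of length $t-1$, define
$$
z(xa)=z(x)+a\,c_te_t\,\mathbf 1\{x=\sigma_{<t}\}.
$$
Since $\sum_tc_t^2<1$, this is a forecast, and $\theta=\sum_t\sigma_tc_te_t$ has norm less than one. A response $y$ that first differs from $\sigma$ at position $t$ satisfies
$$
\langle\theta,z(y)\rangle=\sum_{j<t}c_j^2-c_t^2=-2^{-m}.
$$
After normalizing $\theta$, the verifier therefore has margin $\gamma$.

Now choose $\sigma$ uniformly. Everything shown to the sampler through round $t$ is independent of $\sigma_t$. Each run consequently equals $\sigma$ with probability $2^{-m}$. By a union bound, pass@$N$ is at most $N\gamma$ on average over $\sigma$, and hence for some $\sigma$. ∎
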